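\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{\large\bf STOCKOUTS AND EXCLUSION UNDER OPTIMAL CONTRACTS:\\ SHARP BOUNDS FOR INDEPENDENT LOG-CONCAVE TYPES\\ IN ANY DIMENSION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much trade is lost when a supplier who is uncertain about demand offers the best possible contract to his retailers. There are $d$ products and $n$ retailers. Each retailer privately observes a $d$-dimensional type that enters his payoff linearly. Types are independent across retailers and have log-concave densities. The supplier may use any Bayesian incentive compatible and interim individually rational mechanism, and costs are arbitrary up to lower semicontinuity and a growth condition. Optimal mechanisms are not known in this generality. Nevertheless, we show that under each of them, every set of deliveries occurs with at least $e^{-n}$ times its probability under complete information. If deliveries are non-negative and serving retailers together costs at least as much as serving them separately, then the probability of no trade, given that trade is efficient, is at most $1-1/e$ for all $n$ and $d$. For a single buyer, this bounds exclusion in multidimensional screening. Both results follow from a property of multidimensional virtual values: nearly optimal ones can be chosen so that their distribution is at least $1/e$ times that of the true type. We also obtain the constants for $s$-concave beliefs with $s>-1/2$ and for objectives that give some weight to the retailers. The constants in both results are tight.
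\end{abstract}

\section{Introduction}\label{secintro}
A supplier who does not know the demand that his retailers face will sometimes ask for terms that none of them accepts, although a transaction would benefit the chain. Leonardos and Melolidakis \cite{LM20} call this event an \emph{incoordination stockout}. They consider identical Cournot retailers, one product, affine demand and a single wholesale price. If the demand intercept has decreasing mean residual life, they prove that a stockout has probability at most $1-1/e$, conditional on trade taking place under complete information.

Actual suppliers sell many products, are uncertain about the demand for each, and use quantity discounts, bundles and bidding among retailers. It is not clear that these instruments reduce stockouts. A supplier who can screen has a further reason to withhold trade, since every option intended for a weak retailer can also be taken by a strong one. Indeed, Armstrong \cite{Ar96} showed that with multidimensional types it is typically optimal to exclude some buyers, even when all of them value the products highly. Measuring this loss is difficult because the optimal contract is known only in special cases, even for one buyer and two products.

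The objective of this paper is to bound the loss of trade without solving for the contract. We find that, for independent log-concave types, the bound $1-1/e$ survives unrestricted contracts, any number of products and any number of competing retailers. We also obtain an inequality that constrains the entire distribution of deliveries.

\subsection{Model summary}
Retailer $i$ privately observes a vector $\alpha_i\in\R^d$, for instance his demand intercepts net of selling costs. The vectors are independent across retailers, but the coordinates of each may be correlated. The retailer's gain from a delivery $q_i$ is $\alpha_i\cdot q_i$ plus a commonly known function of all deliveries. This function can describe Cournot competition, non-affine demand and in-house output that is already committed to the market. The supplier commits to a possibly randomized mechanism, subject to Bayesian incentive compatibility and interim participation. We compare the deliveries $q^*$ of an arbitrary optimal mechanism with the deliveries $q^e$ under complete information. The formal assumptions are in Section~\ref{secmodel}.

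\subsection{Overview of results}
For log-concave beliefs and a profit-maximizing supplier, our contributions are the following.
\begin{itemize}
\item Every optimal mechanism maximizes surplus, up to an arbitrarily small expected error, at independent \emph{virtual types} $\varphi_i$ that satisfy $P(\varphi_i\in A)\ge e^{-1}P(\alpha_i\in A)$ for all Borel sets $A$ (Theorem~\ref{thmvirtual}).
\item Consequently, $P(q^*\in A)\ge e^{-n}P(q^e\in A)$ for all Borel sets $A$ (Theorem~\ref{thmlaw}). With one retailer, each bundle and each range of quantities is sold at least $1/e$ times as often as under complete information.
\item If the retailers compete, in the sense of condition \eqref{compete} below, the conditional probability of a stockout is at most $1-1/e$. If trade with each retailer alone is always beneficial, the probability of no trade is at most $(1-1/e)^n$ (Theorem~\ref{thmstockout}).
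\item The bounds on deliveries and stockouts are tight for all $n$ and $d$ (Proposition~\ref{proptight}).
\end{itemize}
For types that are uniform on convex bodies, $1/e$ improves to $(d/(d+1))^d$. Section~\ref{secapps} applies the results to optimal bundling, multi-item auctions and product lines.

\subsection{Related Work}
The stockout bound of \cite{LM20}, which also appears in \cite{LMK}, is our starting point. It belongs to a family of one-dimensional results. Under a monotone hazard rate, the monopoly price sells with probability at least $1/e$, see e.g.\ \cite{HMS08}. Related comparisons of revenue and welfare for single-parameter bidders are given in \cite{DRY15,KY13}. These arguments rely on a single threshold or on the explicit virtual values of Myerson \cite{My81}, neither of which is available here.

Exclusion with multidimensional types is studied in \cite{Ar96,RC98,FKM11,BBBK14,MRZ}. These papers establish that exclusion occurs and describe the excluded set. We know of no earlier upper bound on its probability that holds for all dimensions and costs, even for one buyer. Optimal mechanisms for particular distributions are derived in \cite{MV06,DDT17}, and they may require infinitely many lotteries. For multidimensional two-sided markets, \cite{BCWWX} shows that some budget-balanced mechanism realizes half of the gains from trade. That result concerns an attainable value, whereas ours concern the outcomes of every optimal mechanism.

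It is known that optimal multidimensional mechanisms maximize a virtual surplus, see \cite{CDW12,CDW16} for finite type spaces and \cite{KSTZ} for continuous ones. The virtual values there are dual variables without a closed form. The new part of Theorem~\ref{thmvirtual} is the bound on their distribution.

Our proofs borrow three further ideas. Caplin and Nalebuff \cite{CN91} used the theorems of Pr\'ekopa \cite{Pr71} and Borell \cite{Bo75} to obtain concavity properties of discrete choice demand. The use of symmetric cross-price effects to compare optimal and efficient quantities goes back to Ramsey \cite{Ra27}, see also \cite{AV18}. The small proportional discount in the proof of Lemma~\ref{lemapprox} is a standard device, see \cite{BBHM08,MP17}.

\subsection{Outline}
Section~\ref{secmodel} sets up the model. Section~\ref{secfinite} treats one retailer and a finite menu, and Section~\ref{secgeneral} treats general contracts with $n$ retailers. Section~\ref{secstockout} bounds stockouts and Section~\ref{secapps} gives applications. Sections~\ref{secdiscussion} and~\ref{secconclusions} discuss the assumptions and conclude. The proofs are collected in Appendix~\ref{app}.

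\section{The Model}\label{secmodel}
The market consists of one supplier, $n\ge1$ retailers and $d\ge1$ products. All parties are risk neutral. The following assumptions hold throughout.
\begin{enumerate}
\item Retailer $i$ privately observes his type $\alpha_i\in\R^d$. The types are independent. The law $\mu_i$ of $\alpha_i$ has a finite second moment and a density that is positive on an open convex set $\Omega_i$ and zero elsewhere. We write $\alpha=(\alpha_1,\dots,\alpha_n)$.

\item For some $s\in(-1/2,1/d]$, each $\mu_i$ is \emph{$s$-concave}. That is, for convex sets $A,A'$ of positive measure and $h\in[0,1]$,
\begin{equation}\label{sconcave}
\mu_i\big((1-h)A+hA'\big)\ge M_s\big(\mu_i(A),\mu_i(A');h\big),
\end{equation}
where $M_s(a,b;h):=((1-h)a^s+hb^s)^{1/s}$ and $M_0(a,b;h):=a^{1-h}b^h$. Every log-concave density satisfies \eqref{sconcave} with $s=0$ \cite{Pr71}. For $s\ne0$, it holds if the density is proportional to $\psi^{1/s-d}$ on $\Omega_i$, with $\psi>0$ concave if $s>0$ and convex if $s<0$ \cite{Bo75}. In particular, uniform laws on convex bodies have $s=1/d$.

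\item If the deliveries are $q=(q_1,\dots,q_n)\in\R^{nd}$ and the payments are $t_i$, then retailer $i$ gains $\alpha_i\cdot q_i-g_i(q)-t_i$ and the supplier gains $\sum_it_i-c(q)$. The functions $g_i$ and $c$ are commonly known. With $p_i:=t_i+g_i(q)$ and $C:=c+\sum_ig_i$, these gains become
\[
\alpha_i\cdot q_i-p_i\qquad\text{and}\qquad\sum\nolimits_ip_i-C(q).
\]
We use this normalization and call $C$ the cost.

\item Infeasible deliveries have $C(q)=+\infty$. The cost is lower semicontinuous, $C(0)=0$, and $C(q)\ge\kappa|q|^2-\kappa'$ for some $\kappa,\kappa'>0$. The growth condition is automatic if the feasible set is bounded. Convexity is not required.
\end{enumerate}

One result needs an additional condition. Let $q^i$ be $q$ with all deliveries except $q_i$ set to zero, and let $q^{-i}:=q-q^i$. We say that the retailers \emph{compete} if feasible deliveries are non-negative and
\begin{equation}\label{compete}
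C(q)\ge C(q^i)+C(q^{-i})\qquad\text{for all $q$ and $i$.}
\end{equation}

\begin{example}[Cournot retailers with in-house output]\label{excournot}
Retailer $i$ releases his in-house output $T_i\in\R^d_+$ and his delivery $q_i\in\R^d_+$. Let $T=\sum_iT_i$ and $Q=\sum_iq_i$. His net prices are $\alpha_i-B(T+Q)$, where the matrix $B$ has non-negative entries and a positive diagonal. The supplier has unit costs $c_0\in\R^d_+$. Measuring gains relative to $q=0$ gives
\[
C(q)=Q\cdot BQ+\big(c_0+(B+B^{\top})T\big)\cdot Q ,
\]
which satisfies Assumption 4 and \eqref{compete}.
\end{example}

\subsection{Complete and incomplete information}
\begin{itemize}
\item\textbf{Complete Information Case:} A supplier who observes $\alpha$ maximizes the joint surplus and collects it through the payments. Let
\[
S(z):=\max_q\{z\cdot q-C(q)\},\qquad \Delta(z,q):=S(z)-z\cdot q+C(q)\ge0 .
\]
The function $S$ is finite and convex. Wherever it is differentiable, $\nabla S(z)$ is the only maximizer and, by Assumption 4, every maximizing sequence converges to it. Hence the deliveries are $q^e:=\nabla S(\alpha)$ almost surely.

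\item\textbf{Incomplete Information Case:} The supplier commits to a \emph{contract}, which maps reported types to payments and a lottery over deliveries, with $\ex\, C(q)$ and $\ex|p_i|$ finite. Let $y_i(\alpha_i):=\ex(q_i\mid\alpha_i)$ and $u_i(\alpha_i):=\ex(\alpha_i\cdot q_i-p_i\mid\alpha_i)$. Participation and truthful reporting require
\[
u_i(z)\ge0\quad\text{and}\quad u_i(z)\ge u_i(z')+(z-z')\cdot y_i(z')
\]
for all $z,z'$ in a set of full $\mu_i$-measure.
\end{itemize}

Fix $\beta\in[0,1)$. A contract is \emph{optimal} if it maximizes the supplier's expected profit plus $\beta\sum_i\ex u_i$. The main case is $\beta=0$, and $\beta>0$ describes a regulated supplier or retailers with some bargaining power.

Let $\cU_i$ be the cone of convex functions $v:\Omega_i\to[0,\infty)$ with $\ex v(\alpha_i)$ and $\ex|\nabla v(\alpha_i)|^2$ finite. In any contract, $u_i$ extends to an element of $\cU_i$ with $\nabla u_i=y_i$ almost everywhere. The objective is therefore
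\begin{equation}\label{objective}
\Phi=\sum\nolimits_iR_i(u_i)-\ex\, C(q),\qquad R_i(v):=\ex\big(\alpha_i\cdot\nabla v(\alpha_i)-(1-\beta)v(\alpha_i)\big).
\end{equation}
We denote its supremum by $\Phi^*$ and the realized deliveries of an optimal contract by $q^*$. All our bounds involve the constant
\begin{equation}\label{gamma}
\gamma:=\big(1+s(1-\beta)\big)^{-1/s},\qquad\text{with }\gamma:=e^{-(1-\beta)}\text{ if }s=0 .
\end{equation}

\section{Optimal finite menus for a single retailer}\label{secfinite}
We begin with one retailer and drop the index $i$. We write $K$ for the cost, because it will later be a shadow cost that reflects the other retailers. It may be any Borel function $K:\R^d\to\R\cup\{+\infty\}$ with $K(0)=0$. For $v\in\cU$ with $K(\nabla v)$ integrable, let $J(v):=R(v)-\ex K(\nabla v)$.

A \emph{finite menu} consists of distinct deliveries $x_0=0,x_1,\dots,x_N$ of finite cost, offered at prices $K(x_j)+r_j$. Here $r\in\R^N$ is the vector of profit margins and $r_0=0$. The retailer gains
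\[
v_r(\alpha):=\max_{0\le j\le N}\{\alpha\cdot x_j-K(x_j)-r_j\}.
\]
Let $D_j(r)$ be the probability that he chooses $x_j$, let $D=(D_1,\dots,D_N)$, and let $W(r):=\ex v_r$. Ties have probability zero, so $W$ is continuously differentiable with $\nabla W=-D$. The value of the menu is
\[
J(r):=J(v_r)=r\cdot D(r)+\beta W(r).
\]
Finally, let $L(\rho):=(\rho^s-1)/s$, or $\ln\rho$ if $s=0$. This function is increasing and $L(1/\gamma)=1-\beta$.

\begin{lemma}\label{lemlocal}
Let $e_j$ be the $j$-th unit vector. If $D_j(r)>0$ and $D_j(0)>0$, then
\[
\liminf_{\eta\downarrow0}\frac{J(r-\eta e_j)-J(r)}{\eta}\ge D_j(r)\left(L\Big(\frac{D_j(0)}{D_j(r)}\Big)-(1-\beta)\right).
\]
\end{lemma}

The reason is easiest to see when $D$ is smooth. A change in $r_j$ moves the retailer between options, with an effect of $\sum_kr_k\,\partial_jD_k$ on profit. Since $D$ is a gradient, this sum equals $r\cdot\nabla D_j$. Thus all substitution effects reduce to the derivative of the single function $D_j$ along the segment from $0$ to $r$, and \eqref{sconcave} controls this derivative.

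\begin{proposition}\label{propfinite}
If $r\ge0$ and $D_j(r)<\gamma D_j(0)$ for some $j\ge1$, then $J$ can be strictly increased by lowering $r_j$ to a value in $[0,r_j)$. Hence, any maximizer $r$ of $J$ on a cube $[0,\bar r]^N$ satisfies $D_j(r)\ge\gamma D_j(0)$ for $j=0,1,\dots,N$.
\end{proposition}

The next lemma shows that finite menus approximate general contracts, and that options sold below cost can be improved upon.

\begin{lemma}\label{lemapprox}
Let $u\in\cU$ with $K(\nabla u)$ integrable. Let $m(z):=z\cdot\nabla u(z)-u(z)-K(\nabla u(z))$ be the margin paid by type $z$, with positive and negative parts $m^+$ and $m^-$. Then the supremum of $J$ over finite menus with non-negative margins is at least $J(u)+(1-\beta)\,\ex m^-(\alpha)$.
\end{lemma}

\section{Optimal contracts under demand uncertainty}\label{secgeneral}
With several retailers, the argument above does not apply directly. A retailer who switches options changes what can be delivered to his rivals, and hence their incentives. We resolve this by smoothing the cost and pricing these effects. Each retailer's part of the smoothed optimum then solves a single-retailer problem, with a shadow cost that does not depend on his type. This leads to the following statement, in which $\varphi:=(\varphi_1(\alpha_1),\dots,\varphi_n(\alpha_n))$.

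\begin{theorem}[Distribution of virtual types]\label{thmvirtual}
Under Assumptions 1--4, an optimal contract exists. Moreover, for every $\delta>0$ there are square-integrable maps $\varphi_i:\Omega_i\to\R^d$ such that
\begin{enumerate}
\item[(a)] $R_i(v)\le\ex\big(\varphi_i(\alpha_i)\cdot\nabla v(\alpha_i)\big)$ for all $i$ and $v\in\cU_i$;
\item[(b)] $\ex S(\varphi)\le\Phi^*+\delta$;
\item[(c)] $P(\varphi_i(\alpha_i)\in A)\ge\gamma\,P(\alpha_i\in A)$ for all $i$ and all Borel sets $A\subset\R^d$.
\end{enumerate}
\end{theorem}

By (a) and \eqref{objective}, every contract has $\Phi\le\ex(\varphi\cdot q-C(q))$. Together with (b), this shows that \emph{every} optimal contract satisfies
\begin{equation}\label{regret}
\ex\,\Delta(\varphi,q^*)\le\delta .
\end{equation}
In words, optimal deliveries are almost efficient for the virtual types. By (c), the law of each virtual type is a mixture that gives weight $\gamma$ to the law of the true type. Our main result follows.

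\begin{theorem}[Distribution of deliveries]\label{thmlaw}
Under Assumptions 1--4, every optimal contract satisfies
\[
P(q^*\in A)\ge\gamma^n\,P(q^e\in A)\qquad\text{for all Borel sets }A\subset\R^{nd}.
\]
\end{theorem}

The theorem compares distributions. The types that receive a given delivery will in general differ between the two information cases.

\section{How often the supplier forgoes trade}\label{secstockout}
Following \cite{LM20}, let $U:=\{q^e\ne0\}$ be the event of trade under complete information, and let $V:=\{q^*=0\}$ be the event of no trade under an optimal contract.

\subsection{Risk of a stockout}
The exponent $n$ in Theorem~\ref{thmlaw} arises because a given profile of deliveries constrains all virtual types at once. To rule out a stockout, one favorable virtual type is enough.

\begin{lemma}\label{lemavoid}
Let $F\subset\R^{nd}$ be a Borel set, and let $w_i:\R^d\to[0,\infty)$ be Borel functions with $\Delta(z,q)\ge w_i(z_i)$ for all $i$, $z$ and $q\in F$. Then every optimal contract satisfies
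\[
P(q^*\in F)\le\prod_{i=1}^n\big(1-\gamma P(w_i(\alpha_i)>0)\big).
\]
\end{lemma}

Let $S_i(z_i):=\max_q\{z_i\cdot q_i-C(q^i)\}$ be the surplus from serving retailer $i$ alone, and let $\pi_i:=P(S_i(\alpha_i)>0)$. To condition on $U$, we also need to know that the supplier does not trade outside it.

\begin{lemma}\label{lemnotrade}
If the retailers compete, then in every optimal contract $q_i^*=0$ almost surely on the event $\{S_i(\alpha_i)=0\}$.
\end{lemma}

\begin{theorem}[Incoordination stockouts]\label{thmstockout}
Under Assumptions 1--4, every optimal contract has the following properties.
\begin{enumerate}
\item[(a)] $P(V)\le\prod_i(1-\gamma\pi_i)$.
\item[(b)] If the retailers compete and $P(U)>0$, then
\[
P(V\mid U)\le1-\frac{1-\prod_i(1-\gamma\pi_i)}{1-\prod_i(1-\pi_i)}\le1-\gamma .
\]
In particular, $P(V\mid U)\le1-e^{-1}$ for log-concave beliefs.
\end{enumerate}
\end{theorem}

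\subsection{More products do not worsen the worst case}
\begin{proposition}\label{proptight}
For all admissible $n,d,s$ and $\beta$, the constant $\gamma^n$ in Theorem~\ref{thmlaw} cannot be increased, Theorem~\ref{thmstockout}(a) can hold with equality and $\pi_i>0$, and the constant $1-\gamma$ in Theorem~\ref{thmstockout}(b) cannot be decreased.
\end{proposition}

In the extremal markets only one product is traded. Thus, for a given $s$, bundling, lotteries and correlation across products cannot raise the risk of a stockout above its worst one-product value.

\section{Consequences for bundling, auctions and product lines}\label{secapps}
We now specialize to three standard problems, with $\beta=0$ and beliefs that satisfy Assumptions 1 and 2.

\begin{corollary}[Bundling]\label{corbundle}
Let one buyer have additive values for $d$ indivisible goods, with arbitrary costs for the non-empty bundles. In every optimal mechanism, each bundle is assigned with certainty to a set of types whose probability is at least $\gamma$ times the probability that the bundle is efficient. Hence at most a fraction $1-\gamma$ of the types receive a non-degenerate lottery.
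\end{corollary}

For example, with positive log-concave values and zero costs, at least $1/e$ of the types buy the grand bundle. For two independent values uniform on $[0,1]$, we have $\gamma=4/9$. The optimal mechanism for this case \cite{MV06} sells the grand bundle with probability $(2+2\sqrt2)/9\approx0.54$.

\begin{corollary}[Multi-item auctions]\label{corauction}
Let $n$ bidders have additive values for $d$ items, where item $\ell$ costs the seller $c_\ell$. Every optimal Bayesian auction leaves item $\ell$ unsold with probability at most $\prod_i\big(1-\gamma P(\alpha_{i\ell}>c_\ell)\big)$. With positive log-concave values and zero costs, this is at most $(1-1/e)^n$.
\end{corollary}

\begin{corollary}[Product lines]\label{corline}
Let one buyer have a type that is uniform on a convex body $\Omega\subset\R^d_+$, and let $C(q)=|q|^2/2$ on $\R^d_+$, as in \cite{RC98}. Then the distribution of products sold is at least $(d/(d+1))^d$ times the uniform distribution on $\Omega$. In particular, at most a fraction $1-(d/(d+1))^d$ of the types are excluded, which is $5/9$ in the plane.
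\end{corollary}

\section{Discussion \& future work}\label{secdiscussion}

\noindent\textbf{Price-only contracts:} Our results do not contain the bound of \cite{LM20} as a special case. That bound concerns a supplier who is restricted to one wholesale price, and it needs only decreasing mean residual life. Our proof uses the freedom to reprice each option separately.

\medskip\noindent\textbf{Independent types:} In \cite{LM20}, all retailers observe the same intercept. A supplier with unrestricted contracts could then check their reports against each other. We study the opposite case, in which no retailer knows anything about the types of the others.

\medskip\noindent\textbf{Outside options:} In Example~\ref{excournot}, a retailer who rejects the contract may be hurt by deliveries to his rivals. This loss does not depend on his type. Allowing for it shifts his payment by a constant and leaves the optimal deliveries unchanged.

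\medskip\noindent\textbf{Linearity in the type:} Linearity makes the set of types that choose a given option convex. It permits non-affine demand, provided that the uncertainty shifts intercepts. It may fail if retailers can leave in-house capacity idle after learning their types, and we do not cover that case.

\subsection{Future work}
We do not know whether the bounds hold for mechanisms that are optimal under dominant strategy incentive compatibility when $n\ge2$. The shadow cost of serving a retailer may then depend on his type. It would also be useful to know when the exponent $n$ in Theorem~\ref{thmlaw} can be replaced by the number of retailers who are served.

\section{Conclusions}\label{secconclusions}
We compared optimal contracting under complete and incomplete information, for retailers with independent multidimensional types that enter payoffs linearly. Under log-concave beliefs, the virtual types that support the optimum, to any accuracy, retain a $1/e$ share of the true type distributions. This gives tight bounds on the frequency of every set of deliveries and, for competing retailers, on the risk of a stockout. Neither bound depends on the number of products or requires knowing the optimal contract.

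\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Proofs of Section~\ref{secfinite}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemlocal}}]
Fix $\eta>0$ and let
\[
H(t):=W(tr-\eta e_j)-W(tr)=\int_0^\eta D_j(tr-\xi e_j)\,d\xi .
\]
The first expression shows that $H$ is differentiable, with $H'(1)=r\cdot D(r)-r\cdot D(r-\eta e_j)$. Therefore,
\begin{equation}\label{identity}
J(r-\eta e_j)-J(r)=-H'(1)-\eta D_j(r-\eta e_j)+\beta H(1).
\end{equation}
The set of pairs $(z,r')$ such that type $z$ weakly prefers $x_j$ at margins $r'$ is defined by linear inequalities, so it is convex. Let $a_\xi:=D_j(r-\xi e_j)\in[D_j(r),1]$ and $b_\xi:=D_j(-\xi e_j)\in[D_j(0),1]$. By \eqref{sconcave},
\[
H(1-h)\ge\int_0^\eta M_s(a_\xi,b_\xi;h)\,d\xi\qquad\text{for }h\in[0,1],
\]
with equality at $h=0$. The derivative of $M_s(a,b;h)$ at $h=0$ is $aL(b/a)$. Since $a_\xi$ and $b_\xi$ are bounded away from zero, we may differentiate under the integral to get
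\[
-H'(1)\ge\int_0^\eta a_\xi L(b_\xi/a_\xi)\,d\xi .
\]
Substitute this in \eqref{identity}, divide by $\eta$ and let $\eta\downarrow0$. The claim follows from the continuity of $D_j$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{propfinite}}]
Let $r(y)$ be $r$ with its $j$-th coordinate replaced by $y\in[0,r_j]$. The function $y\mapsto D_j(r(y))$ is continuous and non-increasing. Since the other margins are non-negative, $D_j(r(0))\ge D_j(0)>0$. Let $y_1$ be the largest $y$ with $D_j(r(y))=\gamma D_j(0)$, and let $y_2:=\sup\{y\le r_j:D_j(r(y))>0\}$. Then $y_1<y_2\le r_j$.

If $y_2<r_j$, option $j$ is almost never chosen for $y\in[y_2,r_j]$. Hence $J(r(y_2))=J(r)$ in all cases. For $y\in(y_1,y_2)$ we have $0<D_j(r(y))<\gamma D_j(0)$, so the lower bound in Lemma~\ref{lemlocal} is positive at $r(y)$. A continuous function with a positive lower right Dini derivative on an open interval is strictly increasing on its closure. Applying this to $t\mapsto J(r(y_2-t))$ gives $J(r(y_1))>J(r)$.

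The second claim follows for $j\ge1$. For $j=0$, it holds because $r\ge0$ implies $D_0(r)\ge D_0(0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemapprox}}]
Let $\Theta$ be the full-measure set on which $\nabla u$ exists and $K(\nabla u)$ is finite. Choose $z^1,z^2,\ldots\in\Theta$ at which the values of $(\nabla u,K(\nabla u),m)$ are dense in the range of this map on $\Theta$. Fix $\eta\in(0,1)$. Let the $N$-th menu consist of the null option and the deliveries $x_k:=\nabla u(z^k)$, $k\le N$, with margins $(1-\eta)m^+(z^k)$. This is well defined: equal gradients give equal values of $m$, and a zero gradient gives $m^+=0$.

Let $v_N(z)$ be the gain of type $z$ from this menu, and let $m_N(z)\ge0$ be the margin that he pays. By convexity, $u(z)\ge z\cdot x_k-K(x_k)-m(z^k)$, so option $k$ gives type $z$ at most $u(z)+\eta m^+(z^k)$. Since also $u\ge0$,
\[
v_N\le u+\frac{\eta}{1-\eta}\,m_N .
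\]
On the other hand, density gives
\[
\lim_Nv_N\ge u+m-(1-\eta)m^+=u+\eta m^+-m^-\qquad\text{on }\Theta .
\]
Where $m\ge0$, the two inequalities imply $\liminf_Nm_N\ge(1-\eta)m^+$. Where $m<0$, this is trivial. By Fatou's lemma,
\[
\liminf_NJ(v_N)=\liminf_N\ex(m_N+\beta v_N)\ge\ex\big((1-\eta)m^++\beta u-\beta m^-\big).
\]
Since $J(u)=\ex(m+\beta u)$, the right side tends to $J(u)+(1-\beta)\ex m^-$ as $\eta\downarrow0$.
\end{proof}

\subsection{Proofs of Section~\ref{secgeneral}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thmvirtual}}]
Let $\cK$ be the convex cone of pairs $(x,u)$, where $x=x(\alpha)\in\R^{nd}$ is square-integrable, $u_i\in\cU_i$ and $\ex(x_i\mid\alpha_i)=\nabla u_i(\alpha_i)$ for all $i$. On $\cK$, let
\[
R(x,u):=\sum\nolimits_iR_i(u_i)=\ex(\alpha\cdot x)-(1-\beta)\sum\nolimits_i\ex u_i .
\]

\textbf{Step 1: compactness and existence.} Consider a sequence $(x^k,u^k)\in\cK$ with $\ex|x^k|^2$ and $\ex u_i^k$ bounded. For $z\in\Omega_i$, we have $u_i^k\ge u_i^k(z)$ on a half-space whose boundary contains $z$. The measure of such half-spaces is bounded away from zero when $z$ ranges over a compact subset of $\Omega_i$. Hence the $u_i^k$ are locally uniformly bounded.

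Along a subsequence, $u_i^k$ converges locally uniformly to a convex $u_i\ge0$, with $\nabla u_i^k\to\nabla u_i$ almost everywhere \cite[Theorems 10.9 and 24.5]{Ro70}, and $x^k$ converges weakly in $L^2$ to some $x$. The gradients $\nabla u_i^k=\ex(x_i^k\mid\alpha_i)$ also converge weakly to $\ex(x_i\mid\alpha_i)$, and their two limits must agree. Using Fatou's lemma, we conclude that
\begin{equation}\label{compact}
(x,u)\in\cK\qquad\text{and}\qquad\limsup_kR(x^k,u^k)\le R(x,u).
\end{equation}

Let $\bar C$ be the convex envelope of $C$. Since $C$ is lower semicontinuous and grows superlinearly, $\bar C$ is lower semicontinuous, and each finite value $\bar C(x)$ is the expected cost of a finite lottery with mean $x$ \cite[Corollary 3.47]{RW98}. Such lotteries can be selected measurably. With payments $p_i=\alpha_i\cdot\nabla u_i-u_i$, they turn any $(x,u)\in\cK$ of finite value into a contract. Conversely, any contract yields the element $(\ex(q\mid\alpha),u)$ of $\cK$. By Jensen's inequality,
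\begin{equation}\label{relaxed}
\Phi^*=\sup_{\cK}\{R(x,u)-\ex\bar C(x)\}.
\end{equation}
As $\bar C(x)\ge\kappa|x|^2-\kappa'$ and $\beta<1$, maximizing sequences are bounded in the above sense. The map $x\mapsto\ex\bar C(x)$ is convex and lower semicontinuous on $L^2$, hence weakly lower semicontinuous. By \eqref{compact}, the supremum is attained.

\textbf{Step 2: a smoothed problem.} For $\eps\in(0,1]$, let
\[
\widehat C_\eps(x):=\min_{x'}\Big\{\bar C(x')+\frac{|x-x'|^2}{2\eps}\Big\},\qquad C_\eps(x):=\widehat C_\eps(x)+\frac{\eps^3}{2}|x|^2 .
\]
The Moreau envelope $\widehat C_\eps$ is convex, has a $1/\eps$-Lipschitz gradient and increases to $\bar C$ as $\eps\downarrow0$. It is bounded below by $\kappa|x|^2/(1+2\kappa)-\kappa'$. Thus $C_\eps$ is strongly convex with a Lipschitz gradient, and so is its convex conjugate $S_\eps$.

As in Step 1, $R(x,u)-\ex\, C_\eps(x)$ attains its maximum $\Phi_\eps$ over $\cK$ at some $(x^\eps,u^\eps)$. The pair $(0,0)$ shows that $\Phi_\eps\ge0$, so $\ex|x^\eps|^2$ and $\ex u_i^\eps$ are bounded uniformly in $\eps$. Take a sequence $\eps\downarrow0$ along which $\Phi_\eps$ tends to its upper limit and $(x^\eps,u^\eps)$ converges to $(x,u)$ as in Step 1. For fixed $\eps_0\ge\eps$ we have $C_\eps\ge\widehat C_{\eps_0}$, and so this upper limit is at most $R(x,u)-\ex\widehat C_{\eps_0}(x)$. Letting $\eps_0\downarrow0$, monotone convergence and \eqref{relaxed} give
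\begin{equation}\label{values}
\limsup_{\eps\downarrow0}\Phi_\eps\le\Phi^* .
\end{equation}

\textbf{Step 3: properties (a) and (b).} Let $\varphi:=\nabla C_\eps(x^\eps)$, so that $x^\eps=\nabla S_\eps(\varphi)$. Since $\cK$ is a convex cone, we may add to the maximizer a small positive multiple of any element of $\cK$, or rescale the maximizer. The first order conditions are
\begin{equation}\label{foc}
R(x,u)\le\ex(\varphi\cdot x)\quad\text{on }\cK,\qquad R(x^\eps,u^\eps)=\ex(\varphi\cdot x^\eps).
\end{equation}
Take $u=0$ and $x_i=\ex(\varphi_i\mid\alpha_i)-\varphi_i$ for all $i$. Then \eqref{foc} reads $0\le-\ex|x|^2$. Hence $\varphi_i$ is a function of $\alpha_i$ alone. Next, take $u_i=v$, $x_i=\nabla v(\alpha_i)$ and all other components zero. This gives (a). By the equality in \eqref{foc}, (a) holds with equality at $v=u_i^\eps$ for each $i$.

The same equality gives $\ex S_\eps(\varphi)=\ex(\varphi\cdot x^\eps-C_\eps(x^\eps))=\Phi_\eps$. Below, $k_1,k_2$ are constants independent of $\eps$. By Assumption 4, any maximizer $q$ in the definition of $S(z)$ has $|q|\le k_1(1+|z|)$. As $C_\eps(q)\le C(q)+\eps^3|q|^2/2$, it follows that
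\[
S(z)\le S_\eps(z)+\tfrac12\eps^3k_1^2(1+|z|)^2 .
\]
The minimizer $x'$ defining $\widehat C_\eps(0)$ has $|x'|^2\le2\eps\kappa'$, and $\nabla\widehat C_\eps(0)=-x'/\eps$. Hence $|\varphi|\le k_2(1+|x^\eps|)/\eps$. Therefore $\ex S(\varphi)\le\Phi_\eps+O(\eps)$, and by \eqref{values}, (b) holds for small $\eps$. We fix such an $\eps$.

\textbf{Step 4: the shadow cost of a retailer.} Fix $i$, write $u:=u_i^\eps$, and let $G(z):=\ex S_\eps(z,\varphi_{-i})$ for $z\in\R^d$. Like $S_\eps$, the function $G$ is strongly convex with a Lipschitz gradient. The same holds for $K:=G^*-G^*(0)$, where $G^*$ is the conjugate of $G$, and $\nabla K=(\nabla G)^{-1}$. Since $\varphi_{-i}$ is independent of $\alpha_i$,
\[
\nabla u(\alpha_i)=\ex(x_i^\eps\mid\alpha_i)=\nabla G(\varphi_i),\qquad\text{that is,}\qquad\varphi_i=\nabla K(\nabla u(\alpha_i)).
\]
Consider the problem of Section~\ref{secfinite} with belief $\mu_i$ and cost $K$. By (a) and the strong convexity of $K$, there is $\lambda>0$ such that for all $v\in\cU_i$,
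\begin{align}
J(v)&\le\ex\big(\varphi_i\cdot\nabla v-K(\nabla v)\big)\nonumber\\
&\le\ex\big(\varphi_i\cdot\nabla u-K(\nabla u)\big)-\lambda\,\ex|\nabla v-\nabla u|^2=J(u)-\lambda\,\ex|\nabla v-\nabla u|^2 .\label{stable}
\end{align}

\textbf{Step 5: property (c).} By Lemma~\ref{lemapprox}, for each $k$ there is a finite menu with non-negative margins and value above $J(u)-1/k$. Add to it those of the first $k$ terms of a fixed dense sequence in $\R^d$ that it does not already contain. If the added margins are large enough, the value remains above $J(u)-1/k$. This follows from dominated convergence and from
\[
r_jD_j(r)\le r_jP\big(\alpha_i\cdot x_j-K(x_j)\ge r_j\big)\to0\qquad\text{as }r_j\to\infty .
\]
Now maximize $J$ over a cube that contains these margins, and let $v_k$ be the retailer's gain from the resulting menu. By \eqref{stable}, $\nabla v_k\to\nabla u$ in $L^2$.

Let $\chi_k(z)$ be the choice of type $z$ from the same deliveries at zero margins. By density, $\chi_k(z)$ is a maximizing sequence for the continuous, strongly concave function $x\mapsto z\cdot x-K(x)$. Hence $\chi_k(z)\to\nabla G(z)$. For bounded continuous $f\ge0$, Proposition~\ref{propfinite} gives
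\[
\ex f\big(\nabla K(\nabla v_k(\alpha_i))\big)\ge\gamma\,\ex f\big(\nabla K(\chi_k(\alpha_i))\big).
\]
Letting $k\to\infty$ yields $\ex f(\varphi_i)\ge\gamma\,\ex f(\alpha_i)$. This inequality extends to indicators of closed sets by monotone limits, and to all Borel sets by inner regularity. This proves (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thmlaw}}]
Let $f\ge0$ be bounded and continuous on $\R^{nd}$. For $t>0$, let
\[
f_t(z):=\inf_q\{f(q)+t\Delta(z,q)\}.
\]
This function is non-negative, bounded by $\sup f$ and upper semicontinuous. Take $\varphi$ from Theorem~\ref{thmvirtual}. Its components are independent, so by (c) its law is at least $\gamma^n$ times the law of $\alpha$. Since $f(q^*)\ge f_t(\varphi)-t\Delta(\varphi,q^*)$, inequality \eqref{regret} gives
\[
\ex f(q^*)\ge\gamma^n\,\ex f_t(\alpha)-t\delta .
\]
As $\delta$ is arbitrary, the last term can be dropped.

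Suppose that $S$ is differentiable at $z$, and let $q_t$ attain $f_t(z)$ up to $1/t$. Then $\Delta(z,q_t)\to0$ as $t\to\infty$, so $q_t\to\nabla S(z)$ and $\liminf_tf_t(z)\ge f(\nabla S(z))$. By Fatou's lemma, $\ex f(q^*)\ge\gamma^n\,\ex f(q^e)$. This extends to Borel sets as before.
\end{proof}

\subsection{Proofs of Section~\ref{secstockout}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemavoid}}]
Take $\varphi$ from Theorem~\ref{thmvirtual} and let $\eta>0$. If $q^*\in F$, then either $\Delta(\varphi,q^*)>\eta$, or $w_i(\varphi_i)\le\eta$ for all $i$. By \eqref{regret}, Markov's inequality, independence and (c),
\[
P(q^*\in F)\le\frac\delta\eta+\prod_i\big(1-\gamma P(w_i(\alpha_i)>\eta)\big).
\]
Let $\delta\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemnotrade}}]
Let $Z:=\{z\in\R^d:S_i(z)=0\}$. This set is closed and convex, and we may assume that it is non-empty. Take $\varphi$ from Theorem~\ref{thmvirtual}, and now let $G(z):=\ex S(z,\varphi_{-i})$.

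Let $S_{-i}(z_{-i})$ be the maximal surplus subject to $q_i=0$. By \eqref{compete},
\[
S_{-i}(z_{-i})\le S(z,z_{-i})\le S_i(z)+S_{-i}(z_{-i}).
\]
Hence $G$ attains its minimum $G_0$ at every point of $Z$. The cost $K:=G^*+G_0$ therefore satisfies
\begin{equation}\label{support}
K(0)=0\qquad\text{and}\qquad K(y)\ge z\cdot y\quad\text{for all }z\in Z,\ y\in\R^d .
\end{equation}

Let $u_1,\dots,u_n$ be the retailers' gains in the optimal contract, and let $J$ be the objective of Section~\ref{secfinite} for $\mu_i$ and $K$. For every $z$, independence gives
\[
\ex\big(\varphi_{-i}\cdot q^*_{-i}-C(q^*)\mid\alpha_i\big)\le G(z)-z\cdot\nabla u_i(\alpha_i).
\]
Taking the infimum over rational $z$ bounds the left side by $G_0-K(\nabla u_i)$. With \eqref{support}, this shows that $K(\nabla u_i)$ is integrable. Applying (a) to the other retailers in \eqref{objective}, we obtain $\Phi^*\le J(u_i)+G_0$. On the other hand, by (a) and (b), the gain $v$ from any finite menu satisfies
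\[
J(v)\le\ex\big(\varphi_i\cdot\nabla v-K(\nabla v)\big)\le\ex\, G(\varphi_i)-G_0=\ex S(\varphi)-G_0\le J(u_i)+\delta .
\]
Lemma~\ref{lemapprox} now gives $(1-\beta)\ex m^-\le\delta$, where $m$ is the margin function of $u_i$.

Let $\rho(z)$ be the distance from $z$ to the complement of $Z$, capped at $1$. For $z\in Z$, \eqref{support} gives $K(y)\ge z\cdot y+\rho(z)|y|$, and so $m^-\ge\rho|\nabla u_i|$. Thus $(1-\beta)\ex(\rho|\nabla u_i|)\le\delta$. The left side does not depend on $\delta$, so it is zero. The boundary of $Z$ is a null set, and hence $\ex(q_i^*\mid\alpha_i)=0$ almost surely on $\{\alpha_i\in Z\}$. Since $q_i^*\ge0$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thmstockout}}]
Since $\Delta(z,0)=S(z)\ge S_i(z_i)$, part (a) is Lemma~\ref{lemavoid} with $F=\{0\}$ and $w_i=S_i$.

For (b), repeated use of \eqref{compete} gives $\max_iS_i(z_i)\le S(z)\le\sum_iS_i(z_i)$. The efficient delivery is almost surely unique. Hence, up to null sets,
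\[
U=\{S(\alpha)>0\}=\bigcup\nolimits_i\{S_i(\alpha_i)>0\},
\]
and $P(U)=1-\prod_i(1-\pi_i)$. By Lemma~\ref{lemnotrade}, $q^*=0$ almost surely outside $U$. Therefore $P(V\mid U)=1-(1-P(V))/P(U)$, and (a) gives the first inequality. The function $t\mapsto1-\prod_i(1-t\pi_i)$ is concave on $[0,1]$ and vanishes at $0$. Its value at $\gamma$ is thus at least $\gamma$ times its value at $1$, which gives the second inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{proptight}}]
Let each $\mu_i$ have density proportional to $(1-sz_1)^{1/s-d}$, or $e^{-z_1}$ if $s=0$, on the set
\[
\{z:\ z_1>0,\ 1-sz_1>0,\ |z_k|<1-sz_1\text{ for }k\ge2\}.
\]
Assumptions 1 and 2 hold, and $P(\alpha_{i1}>t)=(1-st)_+^{1/s}$ for $t\ge0$, read as $e^{-t}$ if $s=0$. Allow only non-negative deliveries of the first product. Then each $u_i$ is a non-decreasing function of $\alpha_{i1}$ alone. Integration by parts, as in \cite{My81}, gives
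\[
R_i(u_i)=\ex\big(\zeta(\alpha_{i1})\,q_{i1}\big)-(1-\beta)u_i(0+),\qquad\zeta(t):=t-(1-\beta)(1-st).
\]
Since $\zeta$ is increasing, pointwise maximization of $\sum_i\zeta(\alpha_{i1})q_{i1}-C(q)$ gives each retailer a delivery that is non-decreasing in $\alpha_{i1}$. It can therefore be implemented with $u_i(0+)=0$. Hence every optimal contract maximizes this expression almost surely. A direct computation gives
\[
P(\zeta(\alpha_{i1})>t)=\gamma\,P(\alpha_{i1}>t)\qquad\text{for }t\ge0 .
\]

First, let $q_{i1}\in\{0,1\}$ at zero cost. All retailers are served with probability $1$ under complete information and with probability $\gamma^n$ under an optimal contract. So Theorem~\ref{thmlaw} is tight.

Next, let $C(q)=Q^2+c_0Q$ with $Q=\sum_iq_{i1}$ and $c_0\ge0$, as in Example~\ref{excournot}. Then $\pi_i=\pi:=P(\alpha_{i1}>c_0)$, and trade occurs exactly when some $\zeta(\alpha_{i1})$ exceeds $c_0$. Hence $P(V)=(1-\gamma\pi)^n$, and the first inequality in Theorem~\ref{thmstockout}(b) is an equality. Choosing $c_0$ so that $\pi\downarrow0$ gives $P(V\mid U)\to1-\gamma$.
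\end{proof}

\subsection{Proofs of Section~\ref{secapps}}

\begin{proof}[\textbf{Proof of Corollary~\ref{corbundle}}]
The feasible set is $\{0,1\}^d$. The convex envelope $\bar C$ satisfies Assumption 4 and has the same surplus function $S$ as $C$. By \eqref{relaxed}, the mean delivery $x:=\ex(q^*\mid\alpha)$ is the delivery of an optimal contract for the cost $\bar C$. Theorem~\ref{thmlaw} gives $P(x=b)\ge\gamma P(q^e=b)$ for each $b\in\{0,1\}^d$. A lottery on $\{0,1\}^d$ whose mean is a vertex is degenerate. Summing over $b$ gives the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{corauction}}]
If an assignment $q$ leaves item $\ell$ unsold, the item can be given to any bidder $i$. Hence $\Delta(z,q)\ge(z_{i\ell}-c_\ell)^+$, and Lemma~\ref{lemavoid} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{corline}}]
Here $q^e=\alpha$ and $s=1/d$. Apply Theorem~\ref{thmlaw} with $n=1$.
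\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ar96} M. Armstrong, Multiproduct nonlinear pricing, \emph{Econometrica} 64 (1996), 51--75.
\bibitem{AV18} M. Armstrong and J. Vickers, Multiproduct pricing made simple, \emph{J. Political Economy} 126 (2018), 1444--1471.
\bibitem{BBHM08} M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour, Reducing mechanism design to algorithm design via machine learning, \emph{J. Comput. System Sci.} 74 (2008), 1245--1270.
\bibitem{BBBK14} P. Barelli, S. Basov, M. Bugarin and I. King, On the optimality of exclusion in multi-dimensional screening, \emph{J. Math. Econom.} 54 (2014), 74--83.
\bibitem{BCWWX} D. Bergemann, Y. Cai, K. Wang, J. Wu and R. Xu, Second-best trade is half efficient in multidimensional markets, arXiv:2611.14489.
\bibitem{Bo75} C. Borell, Convex set functions in $d$-space, \emph{Period. Math. Hungar.} 6 (1975), 111--136.
\bibitem{CDW12} Y. Cai, C. Daskalakis and S. M. Weinberg, Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization, \emph{Proc. FOCS} (2012).
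\bibitem{CDW16} Y. Cai, N. Devanur and S. M. Weinberg, A duality-based unified approach to Bayesian mechanism design, \emph{Proc. STOC} (2016); arXiv:1812.01577.
\bibitem{CN91} A. Caplin and B. Nalebuff, Aggregation and imperfect competition: on the existence of equilibrium, \emph{Econometrica} 59 (1991), 25--59.
\bibitem{DDT17} C. Daskalakis, A. Deckelbaum and C. Tzamos, Strong duality for a multiple-good monopolist, \emph{Econometrica} 85 (2017), 735--767.
\bibitem{DRY15} P. Dhangwatnotai, T. Roughgarden and Q. Yan, Revenue maximization with a single sample, \emph{Games Econom. Behav.} 91 (2015), 318--333.
\bibitem{FKM11} A. Figalli, Y.-H. Kim and R. McCann, When is multidimensional screening a convex program?, \emph{J. Econom. Theory} 146 (2011), 454--478.
\bibitem{HMS08} J. Hartline, V. Mirrokni and M. Sundararajan, Optimal marketing strategies over social networks, \emph{Proc. WWW} (2008).
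\bibitem{KY13} R. Kleinberg and Y. Yuan, On the ratio of revenue to welfare in single-parameter mechanism design, arXiv:1305.0534.
\bibitem{KSTZ} A. Kolesnikov, F. Sandomirskiy, A. Tsyvinski and A. Zimin, Beckmann's approach to multi-item multi-bidder auctions, arXiv:2203.06837.
\bibitem{LM20} S. Leonardos and C. Melolidakis, Endogenizing the cost parameter in Cournot oligopoly, \emph{Int. Game Theory Rev.} 22 (2020); arXiv:1601.07365.
\bibitem{LMK} S. Leonardos, C. Melolidakis and C. Koki, Monopoly pricing in vertical markets with demand uncertainty, arXiv:1709.09618.
\bibitem{MP17} K. Madar\'asz and A. Prat, Sellers with misspecified models, \emph{Rev. Econom. Stud.} 84 (2017), 790--815.
\bibitem{MV06} A. Manelli and D. Vincent, Bundling as an optimal selling mechanism for a multiple-good monopolist, \emph{J. Econom. Theory} 127 (2006), 1--35.
\bibitem{MRZ} R. McCann, C. Rankin and K. S. Zhang, The monopolist's free boundary problem in the plane, arXiv:2412.15505.
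\bibitem{My81} R. Myerson, Optimal auction design, \emph{Math. Oper. Res.} 6 (1981), 58--73.
\bibitem{Pr71} A. Pr\'ekopa, Logarithmic concave measures with application to stochastic programming, \emph{Acta Sci. Math. (Szeged)} 32 (1971), 301--316.
\bibitem{Ra27} F. Ramsey, A contribution to the theory of taxation, \emph{Economic Journal} 37 (1927), 47--61.
\bibitem{RC98} J.-C. Rochet and P. Chon\'e, Ironing, sweeping, and multidimensional screening, \emph{Econometrica} 66 (1998), 783--826.
\bibitem{Ro70} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{RW98} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\end{thebibliography}

\end{document}
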